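# Minimal Domains for Mixed Moreau Envelopes and Exact Local Compensated Convex Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Orlando and Crooks showed that if a bounded function on a bounded open set $\Omega\subset\mathbb R^n$ is extended by its infimum, its lower compensated convex transform of module $\lambda$ can be computed by Moreau envelopes on $\overline\Omega$. This extension distorts the transform in a boundary layer. For the extension by $+\infty$, which adds no artificial values, they left open how large the computational domain must be. We generalize their identity to other constant extensions, find the sharp boundary layer for the extension by $+\infty$, and answer their question for Lipschitz data. For every compact set $K$ not contained in a hyperplane, we determine the smallest closed domain that gives the exact transform, on the convex hull of $K$, of all $L$-Lipschitz functions on $K$. For a box it is the box enlarged by $L/(2\lambda)$ on each side. It is bounded if and only if the convex hull of $K$ is a polytope whose faces $K$ approaches non-tangentially. If the hull is not a polytope, no bounded domain is exact for a generic $C^1$ function. We also obtain the optimal enlargement for convex polygons and for rectangular grids.

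**Mathematics Subject Classification:** 90C25, 90C26, 49J52, 52A41, 65D17

## 1 Introduction

This paper studies when a compensated convex transform, which is a global object, can be obtained exactly from Moreau envelopes on a bounded set. We treat bounded data first, and then Lipschitz data, for which we identify the smallest admissible set.

Let $\lambda>0$ and let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be bounded below. The lower compensated convex transform of $g$, introduced in [1], is
$$C^l_\lambda(g)=\operatorname{co}[g+\lambda|\cdot|^2]-\lambda|\cdot|^2,$$
where $\operatorname{co}$ denotes the convex envelope. The lower and upper Moreau envelopes are
$$M_\lambda(g)(x)=\inf_{y\in\mathbb R^n}\{g(y)+\lambda|y-x|^2\},\qquad M^\lambda(g)(x)=\sup_{y\in\mathbb R^n}\{g(y)-\lambda|y-x|^2\}.$$
If $g$ is finite or lower semicontinuous, then $C^l_\lambda(g)=M^\lambda(M_\lambda(g))$, which is the proximal hull of $g$ [2, 3]. The upper transform is $C^u_\lambda(g)=-C^l_\lambda(-g)$, so we state results only for the lower one. Applications to image processing are surveyed in [4].

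For a bounded open set $\Omega$, let $M_{\lambda,\Omega}$ and $M^\lambda_\Omega$ be the same envelopes with $y$ restricted to $\overline\Omega$, and put $C^l_{\lambda,\Omega}=M^\lambda_\Omega\circ M_{\lambda,\Omega}$. Let $f:\Omega\to\mathbb R$ be bounded, with oscillation $O_f=\sup f-\inf f$, and let $f^-$ extend $f$ by the constant $\inf f$. The main theorem of Zhang, Orlando and Crooks [3, Theorem 3.1] is that
$$C^l_{\lambda,\Omega}(f^-)=C^l_\lambda(f^-)\quad\text{on }\overline\Omega,\tag{1.1}$$
and that the added values have no influence at distance greater than $2\sqrt{O_f/\lambda}$ from $\partial\Omega$.

The transform that involves only the given data is $C^l_\lambda(f^\infty)$, where $f^\infty$ extends $f$ by $+\infty$. For this extension the analogue of (1.1) fails. It was observed numerically in [3, Examples 5.1 and 5.2] that
$$C^l_\lambda(f^\infty)=M^\lambda_{\Omega_e}(M_{\lambda,\Omega_e}(f^\infty))\quad\text{in }\Omega\tag{1.2}$$
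can hold for a larger domain $\Omega_e$. The size that $\Omega_e$ must have was stated there as an open question.

For bounded data we prove the following.

- The identity (1.1) holds for the extension by any constant $c$ such that $f\ge c-\lambda\operatorname{dist}^2(\cdot,\partial\Omega)$. This condition is also necessary if $\Omega$ is convex and the lower limits of $f$ on $\partial\Omega$ are at least $c$ (Theorem 3.1).
- If $\Omega$ is enlarged by a width $a\ge0$, then (1.2) holds outside a boundary layer of width $\sqrt{a^2+O_f/\lambda}-a$. This is optimal on every convex domain (Theorem 3.3). At $a=0$ it is half the width in [3].
- Enlargement can be replaced by a change of module. The layer can thus be made arbitrarily thin with envelopes on $\overline\Omega$ alone (Proposition 3.4).

Our principal result, Theorem 3.6, concerns $L$-Lipschitz data. For convex $\Omega$, with $P$ the projection onto $\overline\Omega$, it says that (1.2) holds for all such data if and only if $\overline{\Omega_e}$ contains
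$$\Big\{z\in\mathbb R^n:\ P\big(B(z;L/(2\lambda))\big)\text{ is not contained in a hyperplane}\Big\}.$$
The theorem also covers non-convex and scattered data sets, with equality required on their convex hull. Theorem 3.8 determines when the minimal set is bounded. On a box with centre $x_0$ and shortest side $\ell$ we obtain an identity of type (1.1) with no boundary layer:
$$C^l_\lambda(f^\infty)=C^l_{\lambda+L/\ell,\,\Omega}(f-q)+q\quad\text{on }\overline\Omega,\qquad q=\tfrac L\ell|\cdot-x_0|^2.$$

Besides [3], the closest earlier work is that of Laraki [5]. He proved that convexification on a compact convex subset of $\mathbb R^n$ preserves Lipschitz continuity uniformly if and only if the set is a polytope. The existence of some bounded $\Omega_e$ for Lipschitz data on a convex polytope can be deduced from his theorem. Corollary 3.9 gives a characterization that requires neither convexity of the set nor uniformity in the data, and shows that failure is generic when the hull is not a polytope. A smooth function on a convex curve with a non-Lipschitz convex envelope appears in [6, Example 5.5].

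Choosing $\Omega_e$ corresponds to choosing the dual grid in the double discrete Legendre–Fenchel transform [7, 8]. Bounding that grid on a box by coordinatewise slopes is a familiar idea in that literature, and it underlies the sufficiency part of Theorem 4.1(i). Locality of the transforms on the whole space, under various smoothness assumptions, is studied in [9].

Section 2 collects the convex analysis that we use, and Section 3 states the main results. Section 4 treats rectangular grids. Section 5 solves the two prototype problems of [3] in closed form, and Section 6 has concluding remarks. The proofs of the results of Sections 2–4 are in the Appendix.

## 2 Notation and Preliminaries

We write $B(z;s)$ and $\overline B(z;s)$ for open and closed balls, $\operatorname{co}[A]$ for the convex hull of a set $A$, and $t_+=\max\{t,0\}$. A subset of $\mathbb R^n$ is *spanning* if it lies in no affine hyperplane.

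Throughout, $\lambda>0$ is fixed, $\Omega$ is non-empty, bounded and open, and $K$ is a compact spanning set. We put
$$Q=\operatorname{co}[K],\qquad K_a=\{z:\operatorname{dist}(z,K)\le a\}.$$
For convex $K$, $P_K$ is the nearest point projection and $N_K(y)$ is the normal cone at $y$. Thus $y=P_K(w)$ if and only if $w-y\in N_K(y)$, and both $P_K$ and $I-P_K$ are $1$-Lipschitz.

By *data on $K$* we mean a bounded lower semicontinuous function $f:K\to\mathbb R$. We extend it by $+\infty$ to $f^\infty$ and set $u_f=\operatorname{co}[f^\infty+\lambda|\cdot|^2]$. A bounded function $f$ on $\Omega$ is included by passing to its lower semicontinuous closure $\underline f$ on $K=\overline\Omega$. This changes neither $M_\lambda(f^\infty)$ nor the values of $C^l_\lambda(f^\infty)$ in $\Omega$, and it does not increase $O_f$.

Define
$$\Phi_f(x,z)=M_\lambda(f^\infty)(z)-\lambda|z-x|^2=\min_{y\in K}\{f(y)+\lambda|y|^2+2\lambda z\cdot(x-y)\}-\lambda|x|^2.\tag{2.1}$$
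This function is concave and continuous in $z$. The minimum is attained on the *contact set*
$$\Gamma_f(z)=\operatorname*{argmin}_{y\in K}\{f(y)+\lambda|y-z|^2\}.$$

**Definition 2.1.** For a non-empty closed set $E\subset\mathbb R^n$, let
$$C^l_\lambda(f;E)(x)=\sup_{z\in E}\Phi_f(x,z).$$
We call $E$ *exact for $f$* if $C^l_\lambda(f;E)=C^l_\lambda(f^\infty)$ on $Q$. We call $z$ a *centre at $x\in Q$* if $\Phi_f(x,z)=C^l_\lambda(f^\infty)(x)$.

We always have $C^l_\lambda(f;E)\le C^l_\lambda(f;\mathbb R^n)=C^l_\lambda(f^\infty)$. The right-hand side of (1.2) is $C^l_\lambda(f;\overline{\Omega_e})$.

The following facts are standard [10].

**Proposition 2.2.** *Let $f$ be data on $K$.*

*(i) The function $u_f$ is convex, lower semicontinuous, and finite exactly on $Q$. Each $x\in Q$ is a convex combination $\sum p_iy_i$ of points of $K$, with $p_i>0$, such that $u_f(x)=\sum p_i(f(y_i)+\lambda|y_i|^2)$.*

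*(ii) In the interior of its domain, a proper convex function is continuous and subdifferentiable, and it has a unique subgradient on a dense subset. If it is lower semicontinuous, it is continuous on each closed segment in its domain.*

We will use them in the following form.

**Proposition 2.3.** *Let $f$ be data on $K$ and let $E$ be non-empty and closed.*

*(i) For $x\in Q$, the point $z$ is a centre at $x$ if and only if $2\lambda z\in\partial u_f(x)$, and this holds if and only if $x\in\operatorname{co}[\Gamma_f(z)]$.*

*(ii) If $y\in\Gamma_f(w)$, then for all $x$ and $z$,*
$$\Phi_f(x,z)\le\Phi_f(x,w)+2\lambda(x-y)\cdot(z-w).\tag{2.2}$$

*(iii) If $z\notin E$, then $C^l_\lambda(f;E)<C^l_\lambda(f^\infty)$ in the interior of $\operatorname{co}[\Gamma_f(z)]$. In particular, an exact set contains every $z$ for which $\Gamma_f(z)$ is spanning.*

*(iv) If $C^l_\lambda(f;E)=C^l_\lambda(f^\infty)$ on a dense subset of $\operatorname{int}Q$, then $E$ is exact for $f$. The class of data for which $E$ is exact is closed under uniform limits and under addition of constants.*

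*(v) The function $f$ has a bounded exact set if and only if $u_f$ is Lipschitz on $Q$.*

We now introduce the set that will be the minimal domain.

**Definition 2.4.** For $s\ge0$ and $r>0$, let
$$S_s(z)=\{y\in K:\ |y-z|^2\le|y'-z|^2+2s|y'-y|\ \text{ for all }y'\in K\},$$
$$Z_r(K)=\{z\in\mathbb R^n:\ S_s(z)\text{ is spanning for some }0\le s<r\}.$$

The sets $S_s(z)$ increase with $s$. Their elements are approximate minimizers of $|\cdot-z|^2$ of the kind that appear in Ekeland's variational principle [11].

**Proposition 2.5.** *(i) If $f$ is $2\lambda s$-Lipschitz on $K$, then $\Gamma_f(w)\subset S_{s+|w-z|}(z)$ for all $w,z\in\mathbb R^n$.*

*(ii) If $K$ is convex, then $S_s(z)=P_K(\overline B(z;s))$. Consequently*
$$Z_r(K)=\{z:\ P_K(B(z;r))\text{ is spanning}\}.\tag{2.3}$$

Finally, we recall a special case of Hoffman's error bound [12].

**Proposition 2.6.** *Let $Q=\{y:t_j(y)\ge0\text{ for all }j\}$ be a polytope, defined by finitely many functions $t_j(y)=b_j-\nu_j\cdot y$ with $|\nu_j|=1$. There is $\kappa_0>0$ such that every non-empty face $G_J=\{y\in Q:t_j(y)=0,\ j\in J\}$ satisfies*
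$$\operatorname{dist}(y,G_J)\le\kappa_0\sum_{j\in J}t_j(y)\qquad\text{for all }y\in Q.$$

## 3 Main Results

We begin with bounded functions and constant extensions, which is the setting of (1.1). For $x\in\overline\Omega$ we write $d(x)=\operatorname{dist}(x,\partial\Omega)$.

**Theorem 3.1.** *Let $f:\Omega\to\mathbb R$ be bounded and let $c\in\mathbb R$. Let $g=f$ in $\Omega$ and $g=c$ in $\mathbb R^n\setminus\Omega$. Then $M_{\lambda,\Omega}(g)=M_\lambda(g)$ on $\overline\Omega$. If*
$$f(y)\ge c-\lambda d(y)^2\quad\text{for all }y\in\Omega,\tag{3.1}$$
*then*
$$C^l_{\lambda,\Omega}(g)=C^l_\lambda(g)\quad\text{on }\overline\Omega.\tag{3.2}$$
*Conversely, if $\Omega$ is convex and $\underline f\ge c$ on $\partial\Omega$, then (3.2) implies (3.1).*

**Remark 3.2.** The choice $c=\inf f$ gives (1.1). For $c=0$ and $f=-\chi_A$, where $\chi_A$ is the characteristic function of a non-empty compact set $A\subset\Omega$, condition (3.1) reads $\operatorname{dist}^2(A,\partial\Omega)\ge1/\lambda$. This contains [3, Theorem 3.7] for bounded $\Omega$. It also shows that, on a convex domain, the threshold there is optimal for every such $A$.

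We turn to the extension by $+\infty$.

**Theorem 3.3.** *Let $K=\overline\Omega$, $a\ge0$ and $x\in\Omega$.*

*(i) For all data $f$ on $K$,*
$$0\le C^l_\lambda(f^\infty)(x)-C^l_\lambda(f;K_a)(x)\le\big(O_f-\lambda d(x)^2-2\lambda a\,d(x)\big)_+.$$
*In particular, the two values agree if $d(x)\ge\sqrt{a^2+O_f/\lambda}-a$.*

*(ii) If $\Omega$ is convex, $O>0$ and $d(x)<\sqrt{a^2+O/\lambda}-a$, then they differ for some Lipschitz function $f$ with $O_f\le O$.*

*(iii) If $\Omega$ is convex, $a>0$ and $f$ is $L$-Lipschitz, then they agree if $d(x)\ge L^2/(16\lambda^2a)$.*

The next identity converts an enlargement of the domain into an increase of the module.

**Proposition 3.4.** *Let $f$ be data on $K=\overline\Omega$, let $x_0\in\mathbb R^n$ and let $\mu\ge\lambda$. Put*
$$q=(\mu-\lambda)|\cdot-x_0|^2,\qquad E_\mu=x_0+\frac\mu\lambda(K-x_0).$$
*Then $C^l_{\mu,\Omega}(f-q)+q=C^l_\lambda(f;E_\mu)$ on $\overline\Omega$.*

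**Remark 3.5.** (i) Suppose $\overline B(x_0;\rho)\subset K$, $a>0$ and $\mu\ge\lambda(a+\operatorname{diam}K)/\rho$. Then $E_\mu\supset K_a$. The local operators of [3] therefore reproduce $C^l_\lambda(f^\infty)$ outside a layer of width at most $O_f/(2\lambda a)$, for arbitrary $\Omega$ and bounded $f$.

(ii) The width $2\sqrt{O_f/\lambda}$ cannot be reduced for the extension $f^-$. Let $0<b<2\sqrt{O/\lambda}$ and $\Omega=(0,2b)$. Take $f=O$ on $(0,b)$ and $f=0$ on $[b,2b)$. The points $0$ and $b$ give $C^l_\lambda(f^-)(x)\le\lambda x(b-x)$ on $(0,b)$. For small $\varepsilon>0$, the parabola $(\lambda x+\varepsilon)(b-x)$ lies below $f^\infty$, and hence below $C^l_\lambda(f^\infty)$. So the two transforms differ on all of $(0,b)$.

For Lipschitz data we can describe all the domains for which there is no boundary layer. From now on $L>0$ and
$$r=\frac L{2\lambda}.$$

**Theorem 3.6.** *Let $K\subset\mathbb R^n$ be a compact spanning set. A non-empty closed set $E$ is exact for every $L$-Lipschitz function on $K$ if and only if $E\supset Z_r(K)$.*

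**Remark 3.7.** Thus $\overline{Z_r(K)}$ is the smallest such set with respect to inclusion. For convex $\Omega$, Proposition 2.3(iv) shows that (1.2) is equivalent to the exactness of $\overline{\Omega_e}$. Together with (2.3), this gives the statement in the Introduction.

For Hölder classes the answer is trivial. Let $K=\overline\Omega$, $z\in\mathbb R^n$ and $\delta>0$, and put
$$f=\max\{\lambda\operatorname{dist}^2(z,K)-\lambda|\cdot-z|^2,\,-\delta\}.\tag{3.3}$$
The set $\Gamma_f(z)$ has interior points, so every exact set contains $z$. Moreover $O_f\le\delta$, and $f$ has a Lipschitz bound independent of $\delta$. Hence its Hölder seminorm of any exponent in $(0,1)$ tends to zero with $\delta$. It follows that only $\mathbb R^n$ is exact for all data with a given positive bound on such a seminorm.

We next decide when a bounded domain suffices. Let $C^1_b(\mathbb R^n)$ be the Banach space of $C^1$ functions with finite norm $\|f\|_\infty+\|\nabla f\|_\infty$. Its elements are regarded as data on $K$ by restriction.

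**Theorem 3.8.** *For a compact spanning set $K$, the following are equivalent.*

*(a) $Z_r(K)$ is bounded.*

*(b) Every Lipschitz function on $K$ has a bounded exact set, which may depend on the function.*

*(c) Every $f\in C^1_b(\mathbb R^n)$ has a bounded exact set, which may depend on $f$.*

*(d) $Q=\operatorname{co}[K]$ is a polytope, and there is $\kappa>0$ such that, for every non-empty face $G$ of $Q$,*
$$\operatorname{dist}(y,K\cap G)\le\kappa\operatorname{dist}(y,G)\quad\text{for all }y\in K.\tag{3.4}$$

*Furthermore, if $Q$ is not a polytope, the functions that have a bounded exact set form a meagre subset of $C^1_b(\mathbb R^n)$.*

This has a consequence for the convex envelope itself.

**Corollary 3.9.** *Let $K$ be a compact spanning set. The envelope $\operatorname{co}[g^\infty]$ is Lipschitz on $Q$ for every Lipschitz $g:K\to\mathbb R$ if and only if (d) holds. If $Q$ is not a polytope, the envelope is Lipschitz only for a meagre set of $g\in C^1_b(\mathbb R^n)$.*

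**Remark 3.10.** Condition (d) holds for finite sets $K$, as in scattered data approximation. It also holds if $Q$ is a polytope and $\partial Q\subset K$, as in the inpainting of an interior region. The non-tangency condition (3.4) is not automatic. The set
$$\{(s,t):0\le s\le1,\ s^2(1-s)\le t\le1\}$$
has the unit square as its convex hull and violates (3.4) on the bottom edge.

We now evaluate the minimal domain, starting with the case of a data array.

**Corollary 3.11.** *Let $K=\overline\Omega=\prod_{i=1}^n[\beta_i,\gamma_i]$ be a box with centre $x_0$ and shortest side $\ell$. Then*
$$Z_r(K)=\prod_{i=1}^n(\beta_i-r,\gamma_i+r).$$
*For $\mu\ge\lambda$ and $q=(\mu-\lambda)|\cdot-x_0|^2$, the identity*
$$C^l_\lambda(f^\infty)=C^l_{\mu,\Omega}(f-q)+q\quad\text{on }\overline\Omega$$
*holds for all $L$-Lipschitz $f$ on $K$ if and only if $\mu\ge\lambda+L/\ell$.*

By Theorem 3.6, $K_a$ is exact for all $L$-Lipschitz data if and only if $a$ is at least
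$$a(K,r)=\sup\{\operatorname{dist}(z,K):z\in Z_r(K)\}.$$

**Corollary 3.12.** *(i) If $K\subset\mathbb R^2$ is a convex polygon with largest interior angle $\theta$, then*
$$a(K,r)=\frac{L}{2\lambda\cos(\theta/2)}.$$

*(ii) Let $K\subset\mathbb R^n$ be a spanning convex polytope. Put*
$$\sigma=\inf\Big\{\max_{0\le i\le n}\operatorname{dist}(\xi,N_K(y_i)):\ |\xi|=1,\ \ y_0,\dots,y_n\in K\text{ affinely independent}\Big\}.$$
*Then $\sigma>0$ and $r\le a(K,r)\le r/\sigma$. Moreover $a(K,r)/r\to1/\sigma$ as $r\to\infty$.*

*(iii) If $K=\overline B(0;R)$ and $n\ge2$, then $Z_r(K)=\mathbb R^n$. For $a\ge0$,*
$$\sup_{f\ L\text{-Lipschitz}}\ \sup_{x\in K}\big(C^l_\lambda(f^\infty)(x)-C^l_\lambda(f;K_a)(x)\big)\le\frac{L^2}{4\lambda}\,\frac R{R+a},$$
*with equality if $L\le4\lambda(R+a)$.*

## 4 Numerical Scheme

The algorithms of [3, 7] compute discrete Moreau envelopes on a grid. We determine how many layers of grid points must be added around an array so that the mixed envelope equals the one on the infinite lattice.

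Let $h>0$, and let $N_1,\dots,N_n\ge1$ and $k\ge0$ be integers. Put
$$K=\prod_i[0,N_ih],\qquad K^h=K\cap h\mathbb Z^n,\qquad E^h_k=h\mathbb Z^n\cap\prod_i[-kh,(N_i+k)h].$$
Given $g:K^h\to\mathbb R$, the scheme has two steps.

1. For $z\in E^h_k$, compute $m(z)=\min_{y\in K^h}\{g(y)+\lambda|y-z|^2\}$.
2. At each required point $x\in K$, return $\max_{z\in E^h_k}\{m(z)-\lambda|z-x|^2\}$.

The output is $C^l_\lambda(g;E^h_k)(x)$, where $g$ is regarded as data on the compact spanning set $K^h$.

**Theorem 4.1.** *(i) Let $\Delta>0$. The identity $C^l_\lambda(g;E^h_k)=C^l_\lambda(g;h\mathbb Z^n)$ holds on $K$, for every $g$ whose values at grid points a distance $h$ apart differ by at most $\Delta$, if and only if*
$$(2k+1)\lambda h^2\ge\Delta.$$

*(ii) Let $f$ be $L$-Lipschitz on $K$ and let $g=f|_{K^h}$. If $(2k+1)\lambda h\ge L$, then*
$$\sup_K\big|C^l_\lambda(g;E^h_k)-C^l_\lambda(f^\infty)\big|\le\sqrt n\,Lh+\tfrac n2\lambda h^2.$$

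**Remark 4.2.** Part (i) applies to any array. For an 8-bit image with $h=1$ and $\lambda=5$, a frame of $25$ pixels always suffices, and a frame of $24$ does not always suffice. The estimate in (ii) has the same order as the one for a single Moreau envelope in [3, Corollary 4.4]. It applies to the full transform and holds up to the boundary.

## 5 Prototype Examples

We return to the two problems that led to the question in [3]. The numerical values below are quoted from that paper.

**Example 5.1. The double well on an interval.** Let $f(x)=\min\{|x-1|,|x+1|\}$ on $K=[-2,2]$, so that $L=1$. By Corollary 3.11, the interval
$$[-2-1/(2\lambda),\,2+1/(2\lambda)]$$
is exact. This is the enlargement used in the experiment of [3, Example 5.1]. It is the smallest closed set that is exact for all $1$-Lipschitz data.

**Example 5.2. A radial function on a disc.** Let $f(x)=(|x|-1)^2$ on $K=\overline B(0;2)\subset\mathbb R^2$, and let $E=[-2-a,2+a]^2$ with $a\ge0$. We show that
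$$\sup_K\big(C^l_\lambda(f^\infty)-C^l_\lambda(f;E)\big)=\frac{(1-\lambda a)_+^2}{1+\lambda}.\tag{5.1}$$

Let $e$ be a unit vector and $0\le\zeta\le2+1/\lambda$. Minimizing first in direction and then in radius gives $\frac{1+\lambda\zeta}{1+\lambda}e\in\Gamma_f(\zeta e)$. Completing the square, we obtain for $0\le\rho\le2$
$$\Phi_f(\rho e,\zeta e)=f(\rho e)-\frac{\lambda^2}{1+\lambda}(\zeta-\zeta_\rho)^2,\qquad\zeta_\rho=\rho+\frac{\rho-1}\lambda.$$
If $\rho\le1/(1+\lambda)$, then $\rho e\in\operatorname{co}[\Gamma_f(0)]$ and there is no error. Otherwise $0<\zeta_\rho\le2+1/\lambda$, so $C^l_\lambda(f^\infty)(\rho e)=f(\rho e)$. Taking $\zeta=\min\{\zeta_\rho,2+a\}$ gives the upper bound in (5.1).

If $a<1/\lambda$ and $x=(2,0)$, then (2.2) with $w=(2+a,0)$ shows that $w$ maximizes $\Phi_f(x,\cdot)$ over $E$. Hence the bound is attained.

The table compares (5.1) with [3, Table 3] for $h=0.005$.

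| $\lambda$ | $a$ | Formula (5.1) | Value in [3] |
|---|---|---|---|
| 1 | 0 | 0.5000 | 0.4983 |
| 1 | 0.2 | 0.3200 | 0.3185 |
| 1 | 0.5 | 0.1250 | 0.1239 |
| 1 | 1 | 0 | 0.0001 |
| 2 | 0 | 0.3333 | 0.3319 |
| 2 | 0.2 | 0.1200 | 0.1191 |
| 2 | 0.34 | 0.0341 | 0.0336 |
| 2 | 0.5 | 0 | 0.0002 |

The threshold for this function is $a=1/\lambda$. By Theorem 3.8, a generic $C^1$ function on the same disc has no finite threshold.

## 6 Conclusions

The transform of data on a bounded domain can be localized without inserting artificial boundary values. For bounded data a boundary layer remains, whose width is sharp on convex domains and can be made arbitrarily small. For $L$-Lipschitz data on a compact spanning set $K$, the smallest closed domain that is exact on $\operatorname{co}[K]$ is $\overline{Z_{L/(2\lambda)}(K)}$. It is bounded exactly under condition (d) of Theorem 3.8. Its width has a closed form for boxes and convex polygons. For other convex polytopes the set is given exactly by (2.3), while our explicit upper bound on its width is proved sharp only as $L/\lambda\to\infty$.

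## Appendix: Proofs of main results

**Proof of Proposition 2.3.** *Part (i).* By (2.1),
$$\Phi_f(x,z)+\lambda|x|^2=2\lambda z\cdot x-u_f^*(2\lambda z),$$
where $u_f^*$ is the convex conjugate. The first equivalence is therefore the case of equality in the Fenchel–Young inequality.

For any convex combination $x=\sum p_iy_i$ of points of $K$ with $p_i>0$,
$$\sum p_i(f(y_i)+\lambda|y_i|^2)-\lambda|x|^2-\Phi_f(x,z)=\sum p_i\big(f(y_i)+\lambda|y_i-z|^2-M_\lambda(f^\infty)(z)\big).$$
The right-hand side vanishes if and only if all $y_i$ lie in $\Gamma_f(z)$. By Proposition 2.2(i), the minimum of the left-hand side over all such combinations is attained and equals $C^l_\lambda(f^\infty)(x)-\Phi_f(x,z)\ge0$. This gives the second equivalence.

*Part (ii).* Insert $y$ in the minimum (2.1). This gives an upper bound at $z$ and equality at $w$.

*Part (iii).* By (i), $2\lambda z$ is a subgradient of $u_f$ at every point of $\operatorname{co}[\Gamma_f(z)]$, so $u_f$ is affine on that set. Hence $z$ is the only centre at an interior point $x$ of it. Choose $0<\varepsilon<\operatorname{dist}(z,E)$. Concavity along the segments from $z$ to $E$ gives
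$$\sup_E\Phi_f(x,\cdot)\le\max_{|w-z|=\varepsilon}\Phi_f(x,w)<\Phi_f(x,z).$$

*Part (iv).* The function $v=C^l_\lambda(f;E)+\lambda|\cdot|^2$ is a supremum of affine functions with gradients in $2\lambda E$, and $v\le u_f$. So $v$ is convex, lower semicontinuous and finite on $Q$. By Proposition 2.2(ii), the equality $v=u_f$ extends from a dense subset to $\operatorname{int}Q$, and then along segments to $Q$.

Both transforms are monotone in $f$ and commute with the addition of constants. They are therefore $1$-Lipschitz for the uniform norm, which proves the second assertion.

*Part (v).* If a bounded set $E$ is exact, then $u_f=v$ on $Q$, and $v$ is Lipschitz. Conversely, if $u_f$ is $2\lambda N$-Lipschitz on $Q$, its subgradients in $\operatorname{int}Q$ have norm at most $2\lambda N$. Then $\overline B(0;N)$ is exact by (i) and (iv). ∎

**Proof of Proposition 2.5.** *Part (i).* For $y\in\Gamma_f(w)$ and $y'\in K$, minimality gives $|y-w|^2-|y'-w|^2\le2s|y-y'|$. Hence
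$$|y-z|^2-|y'-z|^2=|y-w|^2-|y'-w|^2+2(w-z)\cdot(y-y')\le2(s+|w-z|)|y-y'|.$$

*Part (ii).* A point $y\in K$ lies in $S_s(z)$ if and only if it minimizes the convex function $|\cdot-z|^2+2s|\cdot-y|$ over $K$. By the subdifferential sum rule, this is equivalent to
$$z-y\in\overline B(0;s)+N_K(y).$$
This in turn says that $y=P_K(w)$ for some $w\in\overline B(z;s)$. Formula (2.3) follows, since a spanning set has a finite spanning subset. ∎

**Proof of Theorem 3.1.** Let $x\in\overline\Omega$ and $y\notin\overline\Omega$. The segment $[x,y]$ contains a point of $\partial\Omega$. That point is closer to $x$ than $y$ is, and $g$ takes the same value there. Hence $M_{\lambda,\Omega}(g)=M_\lambda(g)$ on $\overline\Omega$.

Assume (3.1). For $z\notin\Omega$ and $y\in\Omega$ we have $|y-z|\ge d(y)$, so $f(y)+\lambda|y-z|^2\ge c$. Thus $M_\lambda(g)=c$ outside $\Omega$. The same segment argument, applied to the supremum defining $M^\lambda(M_\lambda(g))$, gives (3.2). These two steps follow the method of [3].

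For the converse, suppose that (3.1) fails. Then
$$m:=\min_{\overline\Omega}(\underline f+\lambda d^2)<c.$$
Since $\underline f\ge c$ on $\partial\Omega$, the minimum is attained at some $y_0\in\Omega$. Let $x\in\partial\Omega$ be nearest to $y_0$, and put $\nu=(x-y_0)/d(y_0)$. A hyperplane supporting $\overline\Omega$ at $x$ also supports $\overline B(y_0;d(y_0))$, so $\nu$ is an outer normal at $x$. For $z\in\overline\Omega$ we obtain
$$M_\lambda(g)(z)-\lambda|z-x|^2\le\underline f(y_0)+\lambda|z-y_0|^2-\lambda|z-x|^2=m+2\lambda d(y_0)\,\nu\cdot(z-x)\le m.$$
Hence $C^l_{\lambda,\Omega}(g)(x)\le m$.

Now take $z=x+s\nu$, where $s>0$ and $c-\lambda s^2>m$. Then $\operatorname{dist}(z,\overline\Omega)=s$, so $|y-z|\ge s+d(y)$ for $y\in\Omega$. Therefore
$$C^l_\lambda(g)(x)\ge M_\lambda(g)(z)-\lambda s^2\ge\min\Big\{c-\lambda s^2,\ \min_{\overline\Omega}(\underline f+\lambda d^2+2\lambda sd)\Big\}.$$
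The lower semicontinuous function in the inner minimum exceeds $m$ in $\Omega$, where $d>0$. It also exceeds $m$ on $\partial\Omega$, where $\underline f\ge c$. So $C^l_\lambda(g)(x)>m$, and (3.2) fails. ∎

**Proof of Theorem 3.3.** Write $d=d(x)$.

*Part (i).* Let $z\notin K_a$ and $s=\operatorname{dist}(z,K)>a$. Then $M_\lambda(f^\infty)(z)\le\sup f+\lambda s^2$ and $|z-x|\ge s+d$. Hence
$$\Phi_f(x,z)\le\sup f-\lambda d^2-2\lambda ad.$$
On the other hand, $C^l_\lambda(f;K_a)(x)\ge\Phi_f(x,x)\ge\inf f$. These two inequalities give the estimate.

*Part (ii).* Let $y_0\in\partial\Omega$ be nearest to $x$. As in the previous proof, $\nu=(y_0-x)/d$ is an outer normal at $y_0$. Choose $s>a$ with $\lambda(d^2+2sd)<O$, and put $z=y_0+s\nu$. Then $\operatorname{dist}(z,K)=s$, so $z\notin K_a$.

Let $f$ be given by (3.3) with $\delta=O$. Then $-O\le f\le0$ on $K$. Also $f+\lambda|\cdot-z|^2\ge\lambda s^2$, with equality in a neighbourhood of $x$. Proposition 2.3(iii) gives the conclusion.

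*Part (iii).* Put $r=L/(2\lambda)$. Let $z\notin K_a$, and write $z=y_0+s\nu$ with $y_0=P_K(z)$, $|\nu|=1$ and $s>a$. Put $w=y_0+a\nu\in K_a$ and choose $y\in\Gamma_f(w)$.

By Proposition 2.5, $y=P_K(w+v)$ for some $|v|\le r$. The inequality $(w+v-y)\cdot(y_0-y)\le0$ yields
$$a\,\nu\cdot(y_0-y)\le r|y_0-y|-|y_0-y|^2\le r^2/4.$$
Since $x+d\nu\in K$, we also have $\nu\cdot(y_0-x)\ge d\ge r^2/(4a)$. Thus $\nu\cdot(x-y)\le0$, and (2.2) gives $\Phi_f(x,z)\le\Phi_f(x,w)$. ∎

**Proof of Proposition 3.4.** Translate so that $x_0=0$. For $x,y,w\in K$ and $z=(\mu/\lambda)w$,
$$f(y)-q(y)+\mu|y-w|^2-\mu|x-w|^2+q(x)=f(y)+\lambda|y|^2+2\lambda z\cdot(x-y)-\lambda|x|^2.$$
Take the minimum over $y\in K$ and then the supremum over $w\in K$. ∎

**Proof of Theorem 3.6.** *Necessity.* Let $z\in Z_r(K)$. Choose $s<r$ and affinely independent points $y_0,\dots,y_n\in S_s(z)$. Set
$$f(y)=\min_{0\le i\le n}\{2\lambda s|y-y_i|-\lambda|y_i-z|^2\}.$$
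This function is $L$-Lipschitz. By the definition of $S_s(z)$, we have $f+\lambda|\cdot-z|^2\ge0$ on $K$, with equality at each $y_i$. So $\Gamma_f(z)$ is spanning, and $z\in E$ by Proposition 2.3(iii).

*Sufficiency.* Suppose first that $f$ is $2\lambda s$-Lipschitz with $s<r$, and fix $0<\varepsilon<r-s$. Let $x\in\operatorname{int}Q$ be a point at which $u_f$ has a unique subgradient. Then there is exactly one centre $z$ at $x$. We claim that $z\in Z_r(K)$.

If not, $S_{s+\varepsilon}(z)$ lies in a hyperplane $H$. Let $e$ be a unit normal to $H$, put $w=z+\varepsilon e$, and choose $y\in\Gamma_f(w)$. By Proposition 2.5(i), both $\Gamma_f(z)$ and $\Gamma_f(w)$ lie in $H$. Hence $y\in H$ and $x\in\operatorname{co}[\Gamma_f(z)]\subset H$, so
$$(x-y)\cdot(z-w)=0.$$
By (2.2), $\Phi_f(x,z)\le\Phi_f(x,w)$. Thus $w$ is a second centre at $x$, which is a contradiction.

It follows that $z\in E$, so the two transforms agree at $x$. Such points $x$ are dense in $\operatorname{int}Q$, and $E$ is exact for $f$ by Proposition 2.3(iv).

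A general $L$-Lipschitz function $f$ is the uniform limit of the functions $(1-1/j)f$. A second application of Proposition 2.3(iv) completes the proof. ∎

**Proof of Theorem 3.8.** *Step 1: the final assertion.* For $N\in\mathbb N$, let $X_N$ be the set of $f\in C^1_b(\mathbb R^n)$ for which $\overline B(0;N)$ is exact. It is closed by Proposition 2.3(iv). Every function with a bounded exact set lies in some $X_N$. It is therefore enough to show that $Q$ is a polytope if some $X_N$ contains a closed ball, say of centre $f_0$ and radius $\varepsilon>0$.

Put $\delta=\varepsilon/(2\lambda(1+\operatorname{diam}K))$. We first note that $\overline B(0;N)$ is exact for $f_0+\psi$ whenever $\psi$ is $2\lambda\delta$-Lipschitz on $\mathbb R^n$. Indeed, subtract a constant so that $\psi$ vanishes at a point of $K$. Truncate it at the levels $\pm2\lambda\delta\operatorname{diam}K$, which does not change it on $K$. The mollifications of the result have $C^1_b$ norm at most $\varepsilon$ and converge to it uniformly. So Proposition 2.3(iv) applies.

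For $|z|=N+1$, let
$$A_z=\bigcup_{w\in B(z;\delta)}\Gamma_{f_0}(w).$$
We claim that $A_z$ is not spanning. Otherwise there are affinely independent points $y_i\in\Gamma_{f_0}(w_i)$, with $w_i\in B(z;\delta)$ and $0\le i\le n$. The function
$$\psi(y)=\min_i\{\lambda|y-w_i|^2-\lambda|y-z|^2-M_\lambda(f_0^\infty)(w_i)\}$$
is a minimum of affine functions with gradients $2\lambda(z-w_i)$, so it is $2\lambda\delta$-Lipschitz. On $K$,
$$f_0(y)+\psi(y)+\lambda|y-z|^2=\min_i\{f_0(y)+\lambda|y-w_i|^2-M_\lambda(f_0^\infty)(w_i)\}\ge0,$$
with equality at each $y_i$. Thus $\Gamma_{f_0+\psi}(z)$ is spanning, although $z\notin\overline B(0;N)$. This contradicts Proposition 2.3(iii).

Cover the sphere $\{|z|=N+1\}$ by finitely many balls $B(z_j;\delta)$ centred on it, and choose hyperplanes $H_j\supset A_{z_j}$. We show that
$$\partial Q\subset\bigcup_jH_j.\tag{A.1}$$
Let $x\in\partial Q$, and let $\nu$ be an outer unit normal to $Q$ at $x$. By exactness and compactness, $f_0$ has a centre $z_x\in\overline B(0;N)$ at $x$. Since $\nu\cdot(x-y)\ge0$ for $y\in K$, formula (2.1) shows that $\Phi_{f_0}(x,z_x+t\nu)$ is non-decreasing in $t$. So $z_x+t\nu$ is a centre at $x$ for every $t\ge0$. One of these centres lies on the sphere, and hence in some $B(z_j;\delta)$. By Proposition 2.3(i), $x\in\operatorname{co}[A_{z_j}]\subset H_j$. This proves (A.1).

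The complement of $\bigcup_jH_j$ is dense, and its components are finitely many open convex polyhedra. By (A.1), each component either lies in $\operatorname{int}Q$ or misses $Q$. Since $Q$ is the closure of its interior, it is the union of the closures of the components of the first kind. These closures are polytopes, and $Q$ is the convex hull of their vertices. Hence $Q$ is a polytope.

*Step 2: each of (a) and (c) implies (d).* Under either hypothesis, every $f\in C^1_b(\mathbb R^n)$ with $\|\nabla f\|_\infty\le L$ has a bounded exact set. For (a) this follows from Theorem 3.6. These functions form a set with non-empty interior. By Baire's theorem and Step 1, $Q$ is a polytope.

The vertices of $Q$ belong to $K$, so $K$ meets every non-empty face. Suppose that (3.4) fails for every $\kappa$. As there are finitely many faces, there are a face $G$ and points $y_j\in K$, $j\ge1$, with
$$d_j:=\operatorname{dist}(y_j,K\cap G)>4^j\operatorname{dist}(y_j,G).$$
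Let $\eta(y)=(1-|y|^2)_+^2$, which is $C^1$ with $|\nabla\eta|\le2$. Set
$$f(y)=-\frac L2\sum_{j\ge1}2^{-j}d_j\,\eta\Big(\frac{y-y_j}{d_j}\Big).$$
The series converges in $C^1_b(\mathbb R^n)$. We have $\|\nabla f\|_\infty\le L$, and $f=0$ on $K\cap G$.

Let $u_0$ be the envelope associated with the zero data. By Proposition 2.3(v), $u_0-u_f$ is Lipschitz on $Q$. It vanishes on $G$, because a convex combination representing a point of the face $G$ involves only points of $G$. However, $u_0(y_j)=\lambda|y_j|^2$ by the convexity of $|\cdot|^2$. Therefore
$$(u_0-u_f)(y_j)\ge-f(y_j)\ge\frac L2\,2^{-j}d_j>\frac L2\,2^j\operatorname{dist}(y_j,G).$$
For large $j$ this contradicts the Lipschitz bound.

*Step 3: (d) implies that $Z_s(K)$ is bounded for every $s>0$.* We use the notation of Proposition 2.6, and put $\kappa_1=\kappa\kappa_0$ and $R=\max_K|y|$.

Let $0\ne z\in Z_s(K)$, and let $v$ maximize $z\cdot y$ over $y\in Q$. Then $z\in N_Q(v)$, and this cone is generated by the $\nu_j$ with $t_j(v)=0$. By Carathéodory's theorem for cones, after relabelling,
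$$z=\sum_{j=1}^m\alpha_j\nu_j,\qquad m\le n,\qquad\alpha_1\ge\dots\ge\alpha_m>0,\qquad t_1(v)=\dots=t_m(v)=0.$$
The set $S_s(z)$ is spanning, so it contains a point $y$ with $t_1(y)>0$.

Fix $1\le k\le m$ and let $J=\{1,\dots,k\}$. The face $G_J$ contains $v$, so it is non-empty. Let $y'$ be a point of $K\cap G_J$ nearest to $y$. By (3.4) and Proposition 2.6,
$$0<|y-y'|\le\kappa_1\sum_{j\le k}t_j(y).$$
Expanding the inequality that defines $S_s(z)$ gives
$$z\cdot(y'-y)\le(R+s)|y-y'|.$$
On the other hand,
$$z\cdot(y'-y)=\sum_{j=1}^m\alpha_j\big(t_j(y)-t_j(y')\big)\ge\Big(\frac{\alpha_k}{\kappa_1}-\sum_{j>k}\alpha_j\Big)|y-y'|.$$
Hence $\alpha_k\le\kappa_1(R+s+\sum_{j>k}\alpha_j)$. Equivalently,
$$R+s+\sum_{j\ge k}\alpha_j\le(1+\kappa_1)\Big(R+s+\sum_{j>k}\alpha_j\Big).$$
Combining these inequalities for $k=1,\dots,m$ gives $|z|\le\sum_j\alpha_j\le(1+\kappa_1)^n(R+s)$.

Thus (d) implies (a), and it implies (b) by Theorem 3.6. Since (b) implies (c), Step 2 completes the proof. ∎

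**Proof of Corollary 3.9.** Choose $\varphi\in C^1_b(\mathbb R^n)$ equal to $\lambda|\cdot|^2$ on $K$. Then $\operatorname{co}[g^\infty]=u_{g-\varphi}$. The map $g\mapsto g-\varphi$ is a bijection of the Lipschitz functions on $K$ and a homeomorphism of $C^1_b(\mathbb R^n)$. The result follows from Proposition 2.3(v) and Theorem 3.8. ∎

**Proof of Corollary 3.11.** The projection $P_K$ acts coordinatewise. If $z_i\ge\gamma_i+r$ or $z_i\le\beta_i-r$ for some $i$, then $P_K(B(z;r))$ lies in a facet.

Otherwise $(z_i-r,z_i+r)$ meets $(\beta_i,\gamma_i)$ for each $i$. Then $P_K(B(z;r))$ contains $P_K(z)$ and, for each coordinate vector $e_i$, a point $P_K(z)+s_ie_i$ with $s_i\ne0$. So it is spanning, and (2.3) gives the formula for $Z_r(K)$.

The set $E_\mu$ of Proposition 3.4 contains $Z_r(K)$ if and only if $(\mu/\lambda-1)\ell/2\ge r$. This is the condition $\mu\ge\lambda+L/\ell$, and Theorem 3.6 gives the second assertion. ∎

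**Proof of Corollary 3.12.** We use (2.3) throughout.

*Part (i).* Let $v$ be a vertex with interior angle $\theta_v$, and let $\nu_1,\nu_2$ be the outer unit normals of the two edges at $v$. The rays $R_i=v+[0,\infty)\nu_i$ form the angle $\pi-\theta_v$.

A point $z$ on their bisector has $P_K(z)=v$ and $\operatorname{dist}(z,R_i)=|z-v|\cos(\theta_v/2)$. If this distance is less than $r$, the open ball $B(z;r)$ meets both rays. It then contains points that project into the relative interior of each edge, so $z\in Z_r(K)$. Hence $a(K,r)\ge r/\cos(\theta/2)$.

Conversely, let $z\in Z_r(K)$. We may assume $\operatorname{dist}(z,K)\ge r$. Then $P_K(B(z;r))$ is a connected subset of $\partial K$ that lies in no edge. It therefore contains a neighbourhood in $\partial K$ of some vertex $v$.

Take points of $B(z;r)$ whose projections tend to $v$ along either edge, and pass to convergent subsequences. This shows that $\overline B(z;r)$ meets both $R_1$ and $R_2$. One of $\nu_1,\nu_2$ makes an angle of at least $(\pi-\theta_v)/2$ with $z-v$. The distance from $z$ to the corresponding ray is at least $|z-v|\cos(\theta_v/2)$. Hence $\operatorname{dist}(z,K)\le|z-v|\le r/\cos(\theta/2)$.

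*Part (ii).* A polytope has finitely many normal cones, so the infimum defining $\sigma$ is attained. If it were zero, all the points $y_i$ would maximize $\xi\cdot y$ over $K$ and would lie in a hyperplane. So $\sigma>0$.

If $\operatorname{dist}(z,K)<r$, then $B(z;r)$ meets $\operatorname{int}K$, so $z\in Z_r(K)$. Hence $a(K,r)\ge r$.

Let $z\in Z_r(K)$, and choose $w_0,\dots,w_n\in B(z;r)$ with affinely independent projections $y_i$. Put $p=z-P_K(z)$. Since $I-P_K$ is $1$-Lipschitz, each vector $w_i-y_i\in N_K(y_i)$ is within $r$ of $p$. By homogeneity $\sigma|p|\le r$, so $a(K,r)\le r/\sigma$.

Finally, let $\sigma'>\sigma$. Choose a unit vector $\xi$, affinely independent points $y_i\in K$, and vectors $\xi_i\in N_K(y_i)$ with $|\xi_i-\xi|<\sigma'$. Put $z=r\xi/\sigma'$ and $w_i=y_i+r\xi_i/\sigma'$. Then $P_K(w_i)=y_i$, and $|w_i-z|<r$ for all large $r$. Hence $z\in Z_r(K)$ for such $r$, and
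$$a(K,r)\ge r/\sigma'-\max_K|y|.$$
Dividing by $r$ and letting $r\to\infty$ and then $\sigma'\downarrow\sigma$ gives the limit.

*Part (iii).* For every $z$, the set $P_K(B(z;r))$ contains a non-empty open subset either of $\mathbb R^n$ or of the sphere $\partial K$. For $n\ge2$ both are spanning, so $Z_r(K)=\mathbb R^n$.

For the upper bound, fix a unit vector $\nu$. Put $y_0=R\nu$ and $z_b=(R+b)\nu$ for $b\ge0$, and let $t(y)=\nu\cdot(y_0-y)$. For $y\in K$,
$$t(y)\ge\frac{|y-y_0|^2}{2R},\qquad|y-z_b|^2=b^2+|y-y_0|^2+2b\,t(y).$$
Hence, for $x\in K$ and $s>a$,
$$\Phi_f(x,z_s)\le f(y_0)-\lambda|x-y_0|^2-2\lambda s\,t(x),$$
$$\Phi_f(x,z_a)\ge f(y_0)+\min_{\rho\ge0}\Big\{\lambda\frac{R+a}R\rho^2-L\rho\Big\}-\lambda|x-y_0|^2-2\lambda a\,t(x).$$
The minimum equals $-L^2R/(4\lambda(R+a))$, and $t(x)\ge0$. Every point outside $K_a$ has the form $z_s$ for some $\nu$ and some $s>a$. Subtracting the two inequalities gives the bound.

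For equality, fix $x\in\partial K$ and let $f=-L|\cdot-x|$. Since $x$ is an extreme point of $K$, we have $C^l_\lambda(f^\infty)(x)=0$. Put $\rho=rR/(R+a)$, which is at most $2R$ by hypothesis. Choose $y_\pm\in\partial K$ at distance $\rho$ from $x$ and symmetric about the line through $0$ and $x$. Their midpoint is $(1-\rho^2/(2R^2))x$. Inserting $y_\pm$ in (2.1) and averaging gives, for $|z|\le R+a$,
$$\Phi_f(x,z)\le-L\rho+\lambda\rho^2\frac{z\cdot x}{R^2}\le-L\rho+\lambda\rho^2\frac{R+a}R=-\frac{L^2R}{4\lambda(R+a)}.$$
This proves equality. ∎

**Proof of Theorem 4.1.** *Part (i).* Assume $(2k+1)\lambda h^2\ge\Delta$. Let $z\in h\mathbb Z^n$, let $w$ be its coordinatewise projection onto $E^h_k$, and choose $y\in\Gamma_g(w)$.

Suppose that $z_i<w_i=-kh$ and that $y_i=jh$ with $j\ge1$. Replacing $y$ by $y-he_i$ increases $g(y)+\lambda|y-w|^2$ by at most
$$\Delta-(2j+2k-1)\lambda h^2\le0.$$
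So the new point also lies in $\Gamma_g(w)$. The same argument applies at the opposite face. By repeating it, we may assume that $y_i=0$ whenever $z_i<w_i$, and that $y_i=N_ih$ whenever $z_i>w_i$.

Then $(x-y)\cdot(z-w)\le0$ for all $x\in K$, and (2.2) gives $\Phi_g(x,z)\le\Phi_g(x,w)$. This proves the identity.

Now assume $(2k+1)\lambda h^2<\Delta$, and take $g(y)=-\Delta y_1/h$. Inserting $y=he_1$ in (2.1) gives
$$\Phi_g(0,z)\le-\Delta+(2k+1)\lambda h^2<0\quad\text{for all }z\in E^h_k.$$
However, $\Phi_g(0,-mhe_1)=0$ for every integer $m\ge\Delta/(2\lambda h^2)$. So the identity fails at $x=0$.

*Part (ii).* By (i) with $\Delta=Lh$, we may replace $E^h_k$ by $h\mathbb Z^n$. Put $\delta=h\sqrt n/2$.

The multilinear interpolation weights write any $y\in K$ as a convex combination $\sum p_jy_j$ of the corners of its grid cell, with $\sum p_j|y_j-y|^2\le\delta^2$. Hence
$$\sum p_j\big(f(y_j)+\lambda|y_j-z|^2\big)\le f(y)+\lambda|y-z|^2+L\delta+\lambda\delta^2.$$
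It follows that
$$\Phi_f\le\Phi_g\le\Phi_f+L\delta+\lambda\delta^2.\tag{A.2}$$
In particular, $C^l_\lambda(g;h\mathbb Z^n)\le C^l_\lambda(f^\infty)+L\delta+\lambda\delta^2$ on $K$.

For the opposite inequality, let $x\in K$. By Theorem 3.6 and Corollary 3.11, $f$ has a compact exact set, so it has a centre $z$ at $x$. Choose $w\in h\mathbb Z^n$ with $|w-z|\le\delta$, and choose $y\in\Gamma_f(w)$. Propositions 2.3(i) and 2.5 give
$$|x-P_K(z)|\le r,\qquad|y-P_K(z)|\le r+\delta.$$
By (2.2) and (A.2),
$$C^l_\lambda(f^\infty)(x)\le\Phi_f(x,w)+2\lambda(2r+\delta)\delta\le C^l_\lambda(g;h\mathbb Z^n)(x)+2L\delta+2\lambda\delta^2.$$
Since $2L\delta+2\lambda\delta^2=\sqrt n\,Lh+\frac n2\lambda h^2$, the estimate follows. ∎
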